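# Learning k-Testable tree sets from positive data in linear time, for all k at once

Claude

*Autonomous unpublished manuscript*

### Abstract

García's algorithm builds an automaton $A_k$ for the smallest $k$-Testable tree set in the Strict sense ($k$-TS) that contains a sample $S$. It takes time $O(m^{k-1}n\log n)$, where $n$ is the number of nodes of $S$ and $m$ is the greatest arity. We give a deterministic algorithm that takes time $O(n)$, with a constant independent of $k$ and $m$. Moreover, one $O(n)$ computation serves all values of $k$: afterwards, any $A_k$ is produced in time proportional to its own size. Both bounds are optimal. The least $k$ compatible with a set of negative examples is also found in linear time. Finally, we answer García's open question by showing that every context-free language without the empty word has a grammar whose set of skeletons is 3-TS, and that 3 cannot be replaced by 2.

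## I. INTRODUCTION

The inference of $k$-TS string languages [2] was extended to trees by García [1] and by Knuutila [3], and later to probabilistic tree languages [4]. The main result of [1] is that $k$-TS tree sets are identified in the limit from positive data, each hypothesis being computed in time $O(m^{k-1}n\log n)$.

The cost lies in deciding which nodes of the sample have subtrees that agree on their first $k$ levels, and pattern matching methods give better bounds for this task. The doubling technique of Karp, Miller and Rosenberg [5] gives deterministic time $O(n\log k)$. Das, Gilbert, Hajiaghayi, Kociumaka, Saha and Saleh [6, Lemma 4.3] obtain time $O(n)$ with random fingerprints, the answer being correct with high probability. These are the best bounds we know of, and each concerns a single value of $k$. For strings, a suffix array treats all values of $k$ together in linear time [7]. Similar linear-time structures exist for the upward paths of a tree [8], [9] and for completely balanced patterns [10]. They do not cover the patterns of a $k$-TS set, which branch and may have leaves at any level.

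We show that the subtrees of an arbitrary ordered forest can be sorted level by level in deterministic linear time, together with the number of levels on which consecutive subtrees agree (Theorem IV.2). From this single list every $A_k$ is obtained in optimal time (Theorem V.1). This is useful because $k$ is rarely known in advance, and the list allows it to be selected without trying its values one by one (Theorem V.3). We then determine, for every $k$, the context-free languages to which the algorithm applies (Theorem VI.1), a question left open in [1].

Our scheme of sampling, sorting recursively and merging is that of Kärkkäinen, Sanders and Burkhardt [7]. Sampling tree nodes by the residue of their depth appears in [8], [9], [11]. The new difficulty is that, going downwards, a node is continued by a whole sequence of nodes, and the order of two such sequences is not determined by the ranks of their components. Section III solves this problem. It uses two ideas from integer sorting: halving the unit of comparison [12], and grouping keys before ordering them [13].

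## II. PRELIMINARIES AND NOTATION

Trees are finite, ordered and labeled over a finite ranked alphabet, in which a symbol may have several arities. A *sample* $S$ is a nonempty finite set of trees, regarded as a forest with $n$ nodes. Roots have depth $0$. The *height* $h(v)$ is the number of levels of the subtree rooted at $v$, so leaves have height $1$.

For $j\ge1$, the *pattern* $\mathbf r_j(v)$ is the tree formed by the first $j$ levels of the subtree rooted at $v$. For a tree $t$, $\mathbf r_j(t)$ is the pattern of its root, and
$$\Pi_k(t)=\{\mathbf r_k(v)\mid v\text{ is a node of }t\}.$$
In the notation of [1], $\Pi_k(t)=\mathbf l_{k-1}(t)\cup\mathbf p_k(t)$. Both functions are extended to sets of trees in the usual way.

Let $k\geq 2$. A tree set is *$k$-TS* if, for some finite sets $\mathbf R$ and $\Pi$, it equals
$$\{t\mid \mathbf r_{k-1}(t)\in\mathbf R,\ \Pi_k(t)\subseteq\Pi\}.$$
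Taking $\mathbf R=\mathbf r_{k-1}(S)$ and $\Pi=\Pi_k(S)$ gives the smallest $k$-TS set containing $S$, denoted by $T_k(S)$.

The deterministic tree automaton $A_k$ of [1] has as states the patterns $\mathbf r_{k-1}(v)$ of the nodes of $S$, and its set of final states is $\mathbf r_{k-1}(S)$. A node $v$ with label $\sigma$ and children $u_1,\dots,u_d$, $d\ge0$, gives the transition
$$\delta_d(\sigma,\mathbf r_{k-1}(u_1),\dots,\mathbf r_{k-1}(u_d))=\mathbf r_{k-1}(v).$$
Since $\mathbf r_k(v)=\sigma(\mathbf r_{k-1}(u_1),\dots,\mathbf r_{k-1}(u_d))$, there is exactly one transition for each element of $\Pi_k(S)$. By induction on $t$, $\delta(t)$ is defined iff $\Pi_k(t)\subseteq\Pi_k(S)$, and then $\delta(t)=\mathbf r_{k-1}(t)$. Thus $A_k$ accepts $T_k(S)$ [1, Theorem V.1].

States are written as integers, each with a pointer to a node that exhibits its pattern. The *size* $\|A_k\|$ is the sum of $1+d$ over all transitions. It is at most $2n$.

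We use a random access machine with words of $\Theta(\log n)$ bits. Symbols are integers bounded by a fixed polynomial in $n$, which includes the case of a fixed alphabet. Three known deterministic tools are needed.

**(T1)** Nonempty sequences of integers bounded by $n^{O(1)}$, of total length $b$, can be sorted lexicographically in time $O(b+\sqrt n)$. Radix sorting in base $\lceil\sqrt n\rceil+1$ replaces the integers by their ranks, and then [14, Algorithm 3.2] applies.

**(T2)** After linear preprocessing of an array, the minimum of any interval is found in constant time [15].

**(T3)** Starting from the singletons of $\{1,\dots,a\}$, a sequence of $b$ operations, each joining two adjacent intervals or finding the first element of the interval containing a given number, takes time $O(a+b)$ [16].

## III. THE LEVEL ORDER

Fix a forest with $n$ nodes, whose heights and depths have been computed. The *type* of a node is the pair formed by its label and its number of children. Types are ordered lexicographically. Words of types are ordered first by length and then lexicographically.

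A *row* is a finite sequence $H=(x_1,\dots,x_d)$ of nodes, and a node is a row of length one. For $j\ge0$, let $D_j(x)$ be the row of descendants of $x$ at distance $j$, from left to right. Let $D_j(H)$ be the concatenation $D_j(x_1)\cdots D_j(x_d)$, and let $W_j(H)$ be the word of types of $D_j(H)$. We define:

- $\lambda(H,H')$ is the least $j$ with $W_j(H)\ne W_j(H')$, or $\infty$ if there is none.
- $H\prec H'$ iff $j=\lambda(H,H')$ is finite and $W_j(H)<W_j(H')$.
- $H\sim_\ell H'$ iff $H$ and $H'$ have equal length and $\lambda(H,H')\ge\ell$.

Let $q\geq1$ and $\lambda_q=\min(\lambda,q)$. A list of rows is *$q$-sorted* if it is in nondecreasing lexicographic order of $(W_0,\dots,W_{q-1})$ and the value of $\lambda_q$ is stored for each pair of neighbors. To *$q$-compare* two rows is to find $\lambda_q$ and, if it is less than $q$, to decide which row precedes the other.

In a $q$-sorted list, each class of $\sim_\ell$ with $\ell\le q$ is an interval. The value of $\lambda_q$ for two members is the minimum of the stored values between them. By (T2), two members can therefore be $q$-compared in constant time.

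**Lemma III.1.**

a) Let $H=(x_1,\dots,x_d)$ and $H'=(y_1,\dots,y_d)$. Then $\lambda(H,H')=\min_s\lambda(x_s,y_s)$. If this is finite and $s$ is the first index attaining it, then $H\prec H'$ iff $x_s\prec y_s$.

b) If $H\sim_jH'$, then $D_j(H)$ and $D_j(H')$ have equal length, $\lambda(H,H')=j+\lambda(D_j(H),D_j(H'))$, and $H\prec H'$ iff $D_j(H)\prec D_j(H')$.

c) If $x\sim_\ell y$ and $h(x)\le\ell$, then $h(y)\le\ell$ and $\lambda(x,y)=\infty$.

*Proof.*

b) For $j\geq1$, the length of $D_j(H)$ is the sum of the arities recorded in $W_{j-1}(H)$. The rest follows from $W_{j+a}(H)=W_a(D_j(H))$.

c) The row $D_\ell(x)$ is empty. By b), so is $D_\ell(y)$, and $\lambda(x,y)=\infty$.

a) Let $\ell$ be the minimum. We have $W_j(H)=W_j(x_1)\cdots W_j(x_d)$, so $W_j(H)=W_j(H')$ for $j<\ell$. If $\ell$ is finite, corresponding factors of $W_\ell(H)$ and $W_\ell(H')$ have equal length by b). The first pair of different factors has index $s$, and it decides the order. □

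Let $X$ be a $q$-sorted set of nodes, with $q\le4n$. For $x\in X$ and $\ell\le q$, the *name* $\nu_\ell(x)$ is the first position in the list of the $\sim_\ell$-class of $x$. For a row $H$ over $X$, $\nu_\ell(H)$ is the sequence of names of its components.

**Lemma III.2.**

a) The names $\nu_\ell(x)$ for any $b$ given pairs $(x,\ell)$ can be computed in time $O(|X|+b+\sqrt n)$.

b) Let $H,H'$ be rows over $X$ of equal length. Then $H\sim_\ell H'$ iff $\nu_\ell(H)=\nu_\ell(H')$. If $\lambda(H,H')=\ell<q$, then $H\prec H'$ iff $\nu_{\ell+1}(H)$ lexicographically precedes $\nu_{\ell+1}(H')$.

*Proof.*

a) Sort the pairs by decreasing $\ell$, and sort the stored values of the list in decreasing order. Before answering the pairs with a given $\ell$, join all neighbors not yet joined whose stored value is at least $\ell$. The intervals are then the classes of $\sim_\ell$. The bound follows from (T1) and (T3).

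b) This follows from Lemma III.1 a). In the second assertion, the first index at which the names differ is the first index attaining the minimum. □

Now let $g\le q$ be powers of two. In each nonempty row $H$, distinguish one component of greatest height. The *weight* of $H$ is
$$w(H)=1+\sum_{x\text{ not distinguished}}\left\lceil\frac{\min(h(x),q)}{g}\right\rceil .$$
The weight is at least the length, with equality when $g=q$. It does not depend on the height of the distinguished component, a fact that will be essential in Section IV.

**Theorem III.3.** Let $g\le q\le4n$ be powers of two and let $X$ be $q$-sorted. A family of nonempty rows over $X$, of total weight $w=O(n)$, can be $q$-sorted in time
$$O\big((|X|+w+\sqrt n)(1+\log g)\big).$$

*Proof.* For a divisor $f$ of $q$, call a list of the rows *$f$-grouped* if every class of $\sim_\ell$ is an interval whenever $\ell$ is a multiple of $f$ in $[0,q]$. We first obtain a $g$-grouped list, then halve $f$ until it equals 1, and finally sort. Each of these $2+\log_2 g$ steps will take time $O(|X|+w+\sqrt n)$.

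a) *A $g$-grouped list.* Call a component $x$ *alive at $\ell$* if $h(x)>\ell$. The *code* of a row $H$ starts with the length of $H$ and is continued in stages $\ell=0,g,2g,\dots$, by the first rule that applies:

1. If $\ell=q$ or no component is alive at $\ell$, stop.
2. If exactly one component $x$ is alive at $\ell$, append $\nu_q(x)$ and stop.
3. Otherwise append, from left to right, the names $\nu_{\ell+g}(x)$ of the components alive at $\ell$, and go to the next stage.

A component $x$ takes part in rule 3 at most $\lceil\min(h(x),q)/g\rceil$ times, and each application of rule 3 involves a component that is not distinguished. Hence the code has length at most $2w(H)$. The required pairs $(x,\ell)$ are listed in time $O(w(H))$, by filtering the list of alive components at each stage. We compute all codes with one use of Lemma III.2 a), and sort them by (T1).

We show that the resulting list is $g$-grouped. Let $e$ be the stage at which the construction for $H$ stops. For a stage $\ell\le e$, let $C_\ell(H)$ be the part of the code written before that stage. We claim that $H'\sim_\ell H$ iff the code of $H'$ begins with $C_\ell(H)$, and that in this case the construction for $H'$ reaches stage $\ell$ with $C_\ell(H')=C_\ell(H)$.

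For $\ell=0$, both conditions say that the lengths are equal. Suppose the claim holds for some $\ell<e$. Either condition at $\ell+g$ implies $H'\sim_\ell H$. By Lemma III.1 a) and c), the same positions are then alive at $\ell$ in both rows, and the components in the other positions agree on all levels. So rule 3 appends sequences of equal length to both codes, and these sequences coincide iff $H'\sim_{\ell+g}H$. This proves the claim.

Codes with a common prefix are consecutive, so the $\sim_\ell$-class of $H$ is an interval for every stage $\ell\le e$. Now let $e<\ell\le q$. If no component of $H$ is alive at $e$, its classes under $\sim_\ell$ and $\sim_e$ coincide. Otherwise exactly one component $x$ is alive at $e$. Each $H'\sim_eH$ then has code $C_e(H)\,\nu_q(x')$, where $x'$ is its component in the position of $x$. We have $H'\sim_\ell H$ iff $x'\sim_\ell x$, that is, iff $\nu_q(x')$ lies in the interval of positions occupied by the $\sim_\ell$-class of $x$. These codes are again consecutive.

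b) *Rearranging an $f$-grouped list.* Consider the distinct sets of rows that are classes of $\sim_\ell$ for some multiple $\ell$ of $f$ in $[0,q]$. Under inclusion they form a forest. Its roots are the classes of $\sim_0$, and its leaves are the classes of $\sim_q$. For an inner class $K$, let $\ell(K)\le q-f$ be the greatest multiple of $f$ at which $K$ is a class. The children of $K$ are the classes of $\sim_{\ell(K)+f}$ contained in it, and there are at least two.

By Lemma III.1 a), the value $f\lfloor\lambda_q/f\rfloor$ for two neighboring rows of length $d$ is found in time $O(d)$. From these values, the forest and the numbers $\ell(K)$ are obtained in linear time by the usual stack scan that builds a compacted trie from its leaf order and the common prefix lengths of neighbors.

For $1\le a\le f$, define the operation $\mathrm{Rearrange}(f,a)$ as follows. For every inner class $K$ and every child $K'$ of $K$, choose a row $H\in K'$ and give $K'$ the key $\nu_{\ell(K)+a}(H)$. The key does not depend on the choice, because $a\le f$. Order the children of each class by their keys, order the roots by the length of their rows, and list the rows leaf by leaf.

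If there are $n_d$ rows of length $d$, they form at most $2n_d$ classes. So the keys have total length at most $\sum_d2dn_d\le2w$. They are computed by one use of Lemma III.2 a). After each key is prefixed with an index of its parent class, they are sorted by one use of (T1). The operation therefore has the required cost.

c) *Halving.* Let $f\ge2$ be a power of two, and apply $\mathrm{Rearrange}(f,f/2)$ to an $f$-grouped list. All classes of the forest remain intervals. Let $\ell<q$ be a multiple of $f$, let $J$ be a class of $\sim_{\ell+f/2}$, and let $K$ be the class of $\sim_\ell$ containing it. If $J\ne K$, then $K$ is inner and $\ell(K)=\ell$. By Lemma III.2 b), $J$ is the union of the children of $K$ that have one particular key, so it is an interval. The new list is thus $(f/2)$-grouped.

d) *Sorting.* Apply $\mathrm{Rearrange}(1,1)$ to a 1-grouped list. Rows of different lengths are correctly ordered, since their words $W_0$ have different lengths. Two rows of equal length with $\lambda=\ell<q$ lie in different children of a class $K$ with $\ell(K)=\ell$, so they are correctly ordered by Lemma III.2 b). The values $\lambda_q$ of neighbors are $0$ when the lengths differ, and are otherwise computed by Lemma III.1 a). □

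## IV. SORTING THE SUBTREES OF A SAMPLE

Let $\rho\geq0$ be the least integer with $4^\rho\ge n$, and put $z=4^\rho<4n$. No height exceeds $z$, so $\lambda\ge z$ implies $\lambda=\infty$. A $z$-sorted list will be called *fully sorted*.

Let $\mathrm{dig}_i(v)=\lfloor \mathrm{depth}(v)/4^i\rfloor\bmod4$. Let $X_0$ be the set of all nodes. For $0\le i<\rho$, let $c_i$ be a most frequent value of $\mathrm{dig}_i$ on $X_i$, and put
$$X_{i+1}=\{v\in X_i\mid \mathrm{dig}_i(v)\ne c_i\}.$$
Then $|X_i|\le(3/4)^in$.

**Lemma IV.1.** Let $i<\rho$ and $p=4^i$.

a) For $v\in X_i$ and $j\ge0$, $D_{jp}(v)$ is a row over $X_i$. It is a row over $X_{i+1}$ if $\mathrm{dig}_i(v)+j\not\equiv c_i\pmod4$.

b) For each $j$, the rows $D_{jp}(v)$ with $v\in X_i$ have total length at most $|X_i|$.

c) For $q=z$ and $g=p$, the nonempty rows $D_p(v)$ with $v\in X_i$ have total weight at most $2|X_i|$.

*Proof.*

a) Adding $jp$ to a depth preserves its digits $0,\dots,i-1$ and adds $j$ to digit $i$ modulo 4.

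b) A node has at most one ancestor at distance $jp$.

c) Let $S_i$ be the forest on $X_i$ in which the children of $v$ are $D_p(v)$. The height of $x$ in $S_i$ is $\lceil h(x)/p\rceil$, so the distinguished component of $D_p(v)$ is a highest child of $v$ in $S_i$. Keep only the edges that lead to distinguished children. This partitions $X_i$ into paths. Each child $x$ that is not distinguished starts its own path, which has exactly $\lceil h(x)/p\rceil$ nodes. The sum of these numbers is therefore at most $|X_i|$. The terms 1 in the weights contribute at most $|X_i|$ more. □

**Theorem IV.2.** The nodes of a forest with $n$ nodes can be fully sorted deterministically in time and space $O(n)$.

*Proof.* Given $S_i$, the rows $D_{jp}(v)$ for $v\in X_i$ and $j\le4$ are listed in time $O(|X_i|)$, by Lemma IV.1 b). This also gives $S_{i+1}$. Hence all the sets $X_i$ and all these rows are built in time $O(n)$. We first $4^i$-sort $X_i$ for $i=0,\dots,\rho$, keeping every list. We then fully sort $X_i$ for $i=\rho-1,\dots,0$. Throughout, $p=4^i$.

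a) *From a $p$-sorted $X_i$ to a $4p$-sorted $X_{i+1}$.* To begin, $X_0$ is 1-sorted by sorting the types.

For the general step, apply Theorem III.3 with $X=X_i$ and $q=g=p$ to the nonempty rows $D_{jp}(v)$, where $v\in X_{i+1}$ and $0\le j\le3$. Their total weight is their total length, which is at most $4|X_i|$. Give each row the rank of its $\sim_p$-class, starting from 1, and give the empty row rank 0.

The first $4p$ words of $v$ are the first $p$ words of $D_0(v)$, $D_p(v)$, $D_{2p}(v)$ and $D_{3p}(v)$, in that order. So it suffices to sort the quadruples of ranks. Two neighbors $u,v$ with equal quadruples have $\lambda_{4p}(u,v)=4p$. If their quadruples first differ at $j$, Lemma III.1 b) shows that $D_{jp}(u)$ and $D_{jp}(v)$ are both nonempty and that
$$\lambda_{4p}(u,v)=jp+\lambda_p(D_{jp}(u),D_{jp}(v)).$$
This value is found in constant time from the sorted list of rows.

After the last such step, $X_\rho$ is fully sorted.

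b) *Ordering $Y=X_i\setminus X_{i+1}$, given a fully sorted $X_{i+1}$.* For $v\in Y$, the row $D_p(v)$ is over $X_{i+1}$ by Lemma IV.1 a). Apply Theorem III.3 to the nonempty ones, with $X=X_{i+1}$, $q=z$ and $g=p$. Their total weight is at most $2|X_i|$ by Lemma IV.1 c). Rank their $\sim_z$-classes, again giving rank 0 to the empty row. Sort $Y$ by the pairs
$$\big(\nu_p(v),\ \text{rank of }D_p(v)\big),$$
where $\nu_p$ refers to the $p$-sorted list of $X_i$. By Lemma III.1 b), this orders $Y$ according to $\prec$.

c) *Merging $Y$ with $X_{i+1}$.* Let $u,v\in X_i$. Each of them excludes one residue in Lemma IV.1 a). Hence there is a $j\in\{0,1,2\}$, found from their digits, such that $D_{jp}(u)$ and $D_{jp}(v)$ are both rows over $X_{i+1}$.

For $s=0,\dots,j-1$, we $p$-compare $D_{sp}(u)$ with $D_{sp}(v)$ using the $p$-sorted list of $X_i$, stopping at the first difference. If no difference is found, we $z$-compare $D_{jp}(u)$ with $D_{jp}(v)$ using the fully sorted list of $X_{i+1}$. By Lemma III.1 b), this determines $\lambda(u,v)$ and the order of $u$ and $v$, and any two rows actually compared have equal length. By Lemma III.1 a), the cost is therefore $O(\min(b(u),b(v)))$, where
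$$b(v)=1+|D_p(v)|+|D_{2p}(v)|,\qquad \sum_{v\in X_i}b(v)\le3|X_i|.$$
Merge the two lists in the ordinary way, charging each comparison to the node that it sends to the output. Each node is charged at most once, so the merge takes time $O(|X_i|)$. Comparing all neighbors in the merged list supplies the stored values within the same bound.

d) *Total cost.* The steps with index $i$ take time $O((|X_i|+\sqrt n)(1+i))$. Summing over $i$ gives
$$O\Big(n\sum_{i\ge0}(1+i)(3/4)^i+\sqrt n\,(1+\rho)^2\Big)=O(n).$$
The stored rows and lists occupy space $O(\sum_i|X_i|)=O(n)$, and each step needs $O(n)$ working space. □

## V. INFERENCE ALGORITHM

For nodes $u,v$ of $S$, let $\mu(u,v)$ be the greatest $j$ with $\mathbf r_j(u)=\mathbf r_j(v)$. It is $0$ if their labels differ and $\infty$ if their subtrees are equal.

A pattern does not record the arities on its last level, whereas the words $W_j$ do. To account for this, take a new symbol $\#$ and transform each tree by
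$$\widehat{\sigma(t_1,\dots,t_d)}=\sigma(\#(\hat t_1,\dots,\hat t_d)),\qquad d\ge0 .$$
The resulting forest $\hat S$ has $2n$ nodes. For an original node $v$, the word $W_{2j}(v)$ in $\hat S$ records the labels of the original descendants of $v$ at distance $j$, and $W_{2j+1}(v)$ records their arities. Thus $\mathbf r_j(v)$ determines, and is determined by, $W_0(v),\dots,W_{2j-2}(v)$. It follows that $\mu(u,v)=\lceil\lambda(u,v)/2\rceil$, with $\lambda$ taken in $\hat S$.

The *index* of $S$ consists of the original nodes $v_1,\dots,v_n$, in the order in which they occur in the fully sorted list of $\hat S$, and the numbers $\mu_1=0$ and $\mu_i=\mu(v_{i-1},v_i)$ for $i>1$. For $a<b$ it satisfies
$$\mu(v_a,v_b)=\min\{\mu_{a+1},\dots,\mu_b\}.\tag{1}$$
Hence the nodes with a given pattern $\mathbf r_j$ form an interval, which we call a *$j$-block*. The $j$-blocks begin exactly at the positions $i$ with $\mu_i<j$. This leads to the algorithm of Fig. 1.

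> **INPUT** a sample $S$, followed by any number of values $k\ge2$
>
> **OUTPUT** the automaton $A_k$ for each of these values
>
> Fully sort $\hat S$ and extract the index $(v_i,\mu_i)_{1\le i\le n}$
>
> For each requested $k$:
>
> - $Q:=$ the set of $(k-1)$-blocks; write $[v]$ for the block of $v$
> - $F:=$ the set of blocks in $Q$ that contain a root of $S$
> - for each $i$ with $\mu_i<k$, where $v_i$ has label $\sigma$ and children $u_1,\dots,u_d$, set $\delta_d(\sigma,[u_1],\dots,[u_d]):=[v_i]$

*Fig. 1. Inference for all values of $k$*

**Example 1.** Let $x=\sigma(a,b)$, $y=\sigma(a,x,b)$, $t=\sigma(a,y,b)$ and $S=\{t\}$, with $a<b<\sigma$. The index is:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| subtree at $v_i$ | $a$ | $a$ | $a$ | $b$ | $b$ | $b$ | $x$ | $y$ | $t$ |
| $\mu_i$ | 0 | ∞ | ∞ | 0 | ∞ | ∞ | 0 | 1 | 2 |

For $k=3$, the states $q_1,\dots,q_4$ begin at positions 1, 4, 7 and 8, and $F=\{q_4\}$. Positions 1, 4, 7, 8 and 9 give
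$$\delta_0(a)=q_1,\quad\delta_0(b)=q_2,\quad\delta_2(\sigma,q_1,q_2)=q_3,\quad\delta_3(\sigma,q_1,q_3,q_2)=\delta_3(\sigma,q_1,q_4,q_2)=q_4 .$$
The leaves of the accepted trees spell the words $a^jb^j$ with $j\ge2$. The same table gives the words $a^jb^j$ with $j\ge1$ for $k=2$, and only the tree $t$ for $k\ge4$. □

**Theorem V.1.** The algorithm of Fig. 1 is correct. It can be implemented deterministically so that, after a preprocessing of $S$ in time and space $O(n)$ that does not depend on $k$:

a) for any $k\ge2$, the automaton $A_k$ is produced in time $O(\|A_k\|)$;

b) for any $k\ge2$, the numbers of states and transitions of $A_k$ are returned in constant time;

c) for any nodes $u,v$, the value $\mu(u,v)$ is returned in constant time.

In particular, $A_k$ is computed from $S$ and $k$ in time $O(n)$. The constants depend neither on $k$ nor on the arities.

*Proof.* The $(k-1)$-blocks correspond to the states of $A_k$. The positions with $\mu_i<k$ supply one node from each $k$-block, and hence each transition exactly once. This proves correctness. The index is built in time $O(n)$ by Theorem IV.2.

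a) We must avoid scanning the whole index, and also avoid searching it for the blocks of the children.

During preprocessing, list the positions $i$ with finite $\mu_i$ in nondecreasing order of $\mu_i$. For each one, write a *head record* with key $i$, followed by one record for each child of $v_i$, in order, whose key is the position of that child. Stamp all these records with $\mu_i$. Call the resulting sequence $Z$. It has length at most $2n$. For every $k$, the records with stamp less than $k$ form a prefix $Z_k$ of length exactly $\|A_k\|$.

For each $a=0,\dots,\lceil\log_2|Z|\rceil$, store a list of pointers to the first $\min(2^a,|Z|)$ records, sorted by key, with the head record first among equal keys. The longest list is obtained by (T1), and each of the others by filtering the next longer one. This takes total time and space $O(n)$. Also store, for each $i$, the number of roots among $v_1,\dots,v_i$.

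Given $k$, read $Z_k$ to find its length, and choose the least $a$ with $2^a\ge|Z_k|$. Scan the corresponding sorted list, ignoring records outside $Z_k$. Keep a counter, initially zero. At each record, first increase the counter if the record is a head with stamp less than $k-1$, and then write the value of the counter in the record.

The heads that increase the counter are exactly the beginnings of the $(k-1)$-blocks. So every record of $Z_k$ receives the number of the block containing its key. The scan also gives the endpoints of each block, and the root counts then decide in constant time whether the block is final. A second reading of $Z_k$ outputs the transitions. Since $2^a<2|Z_k|$, the total time is $O(\|A_k\|)$.

b) These numbers are $|\{i\mid\mu_i<k-1\}|$ and $|\{i\mid\mu_i<k\}|$. Every finite $\mu_i$ is at most $n$, so one table of cumulative counts gives them for all $k$.

c) This follows from (1) and (T2). □

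The preprocessing bound and the bound in a) are optimal, since the sample must be read and the automaton must be written. The automata could not all be written out in advance in linear time: if $S$ is a single chain of $n$ nodes, then $A_k$ has at least $k$ transitions for each $2\le k\le n$.

**Theorem V.2.** For each $k\ge2$, the algorithm identifies every $k$-TS tree set in the limit from positive data, and computes each hypothesis in deterministic time linear in the current sample.

*Proof.* The convergence argument is that of [1]. For a $k$-TS target $T$, the sets $\mathbf r_{k-1}(T)$ and $\Pi_k(T)$ are finite, so eventually they equal $\mathbf r_{k-1}(S)$ and $\Pi_k(S)$. From then on $T_k(S)=T$. The numbering of the states is then also fixed, because the order of the blocks depends only on their patterns. The time bound is Theorem V.1. □

The index also solves the problem of choosing $k$.

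**Theorem V.3.** Let $S$ be a sample and $S'$ a finite set of trees, with $n$ nodes in all.

a) In deterministic time $O(n)$ one can compute, for all $t\in S'$, values $\kappa(t)\in\mathbb N\cup\{\infty\}$ such that, for every $k\ge2$, $t\in T_k(S)$ iff $k\le\kappa(t)$.

b) Suppose $S\cap S'=\emptyset$. The least $k^*\ge2$ for which some $k^*$-TS set contains $S$ and avoids $S'$ can be computed, together with $A_{k^*}$, in deterministic time $O(n)$.

c) The algorithm that outputs $A_{k^*}$ identifies in the limit, from positive and negative data, every nonempty tree set that is $k$-TS for some unknown $k$. Moreover, $k^*$ converges to the least such $k$.

*Proof.*

a) Build the index of the disjoint union of the two forests. For a node $x$ of $S'$, let $\alpha(x)$ be the maximum of $\mu(x,v)$ over the nodes $v$ of $S$. By (1), the maximum is attained at the nearest node of $S$ to the left or to the right of $x$ in the index. Two scans therefore give all the values $\alpha(x)$. In the same way we obtain, for each $t\in S'$, the maximum $\beta(t)$ of $\mu$ between the root of $t$ and the roots of $S$.

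Now $\mathbf r_{k-1}(t)\in\mathbf r_{k-1}(S)$ iff $\beta(t)\ge k-1$. Also, $\Pi_k(t)\subseteq\Pi_k(S)$ iff $\alpha(x)\ge k$ for every node $x$ of $t$. So we take
$$\kappa(t)=\min\Big(\beta(t)+1,\ \min_{x\text{ in }t}\alpha(x)\Big).$$

b) Some $k$-TS set contains $S$ and avoids $S'$ iff $T_k(S)$ avoids $S'$. For $t\notin S$, the value $\beta(t)$ is finite, and so is $\kappa(t)$. Hence $k^*$ is the least integer $k\ge2$ that exceeds every $\kappa(t)$. Theorem V.1 gives $A_{k^*}$.

c) Let $k_0\geq2$ be least such that the target $T$ is $k_0$-TS. Since $T_{k_0}(S)\subseteq T$, we always have $k^*\le k_0$. For each $k\le k_0$ there are finitely many patterns, so $T_k(S)$ eventually becomes a fixed $k$-TS set containing $T$. For $k<k_0$ this set differs from $T$, so it eventually contains a presented negative example. For $k=k_0$ it equals $T$. □

## VI. CONTEXT-FREE LANGUAGES WITH k-TS SKELETONS

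In this section, grammars have no empty productions. The *skeleton* of a derivation tree is obtained by relabeling all inner nodes with one symbol $\sigma\notin\Sigma$. The *yield* of a tree is the word spelled by its leaves.

An automaton $A_k$ inferred from skeletons is converted in linear time into a grammar whose skeletons are exactly the accepted trees [1, Section II]. The states outside $\Sigma$ become nonterminals, and a transition $\delta_d(\sigma,q_1,\dots,q_d)=q$ becomes the production $q\to q_1\cdots q_d$. A new axiom receives the right-hand sides of the final states.

García [1, Section VI] asks which context-free languages have a grammar whose set of skeletons is $k$-TS. The answer below stores the name of a nonterminal in the arity of a node. The related idea of encoding states in bounded neighborhoods, by means of labels, is used by Crespi Reghizzi and San Pietro [17].

**Theorem VI.1.** Let $L\subseteq\Sigma^+$ be a nonempty context-free language.

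a) $L$ has a grammar whose set of skeletons is $k$-TS for every $k\ge3$.

b) $L$ has a grammar whose set of skeletons is 2-TS iff it has a grammar with a single nonterminal. The language $a^+\cup b^+$ has no such grammar.

*Proof.*

a) Take a grammar for $L$ in Chomsky normal form. Number its nonterminals $B_2,\dots,B_M$, with axiom $B_2$. Consider skeletons with arities at most $M$. Call an inner node *flat* if all its children are leaves, and *upper* if it has at least two children and all of them are inner nodes.

A flat node with yield $w$ *represents* every nonterminal $B$ with $B\Rightarrow^*w$. An upper node with $d$ children represents $B_d$ only. Other nodes represent nothing. What a node $u$ represents depends only on $\mathbf r_2(u)$.

Let $T$ be the set of these skeletons that satisfy two conditions:

1. The root represents $B_2$.
2. Every inner node is flat or upper. If it is upper, with children $u_1,\dots,u_d$, then $B_d\Rightarrow^*C_1\cdots C_d$ for some nonterminals $C_s$ represented by the respective $u_s$.

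Condition 1 depends only on the pattern $\mathbf r_2$ of the root, and condition 2 at a node $u$ depends only on $\mathbf r_3(u)$. Since arities are bounded, $T$ is $k$-TS for every $k\ge3$.

In a tree satisfying condition 2, if $u$ represents $B$, then $B$ derives the yield of $u$. This holds by definition for flat nodes, and follows by induction on height for upper nodes. So every tree of $T$ has its yield in $L$.

Conversely, suppose $B_d\Rightarrow^*w$ with $w\in\Sigma^+$. We show by induction on $|w|$ that some tree satisfying condition 2 has yield $w$ and a root representing $B_d$. If $|w|\le M$, one flat node suffices. If $|w|>M$, take a derivation of $w$ that applies all its binary productions first. It passes through strings of nonterminals of every length from 1 to $|w|$, and hence through a string $C_1\cdots C_d$ of length $d$. Then $w=w_1\cdots w_d$, where $C_s\Rightarrow^*w_s$ and $0<|w_s|<|w|$. The induction hypothesis gives trees $t_1,\dots,t_d$, and $\sigma(t_1,\dots,t_d)$ is the required tree.

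Thus the set of yields of $T$ is $L$. We have $T=T_3(S)$ for a finite $S\subseteq T$, so the conversion described above gives a grammar with set of skeletons $T$.

b) Let the set of skeletons of a grammar for $L$ be 2-TS, and call it $T$. Then $T$ is defined by $\mathbf R=\{\sigma\}$ and $\Pi=\Pi_2(T)$. It is therefore the set of derivation trees of the grammar with the single nonterminal $\sigma$ and a production $\sigma\to X_1\cdots X_d$ for each $\sigma(X_1,\dots,X_d)\in\Pi_2(T)$. Conversely, the productions and terminals of a grammar with one nonterminal define its skeletons as a 2-TS set.

Suppose a grammar with the single nonterminal $B$ generates $a^+\cup b^+$. Since the language is infinite, some right-hand side has length at least two and contains $B$. Derive $a$ or $b$ from one occurrence of $B$ in it, and derive $a$ from all the others. This gives two words $uav$ and $ubv$ of the language, with $uv$ nonempty. One of them contains both letters, a contradiction. □

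By Theorems V.2 and VI.1, the algorithm with the fixed value $k=3$ identifies in the limit a grammar for any nonempty context-free language without the empty word, in linear time per hypothesis. The examples must be the skeletons of a grammar as in part a).

## VII. CONCLUSION

A single deterministic linear-time computation describes the whole chain $T_2(S)\supseteq T_3(S)\supseteq\cdots$. For one value of $k$, it removes the factor $m^{k-1}\log n$ of [1], the factor $\log k$ of the doubling method [5], and the randomization of [6]. Each further value of $k$ costs only the time needed to write its automaton.

Sakakibara [18] showed that reversible grammars are identifiable from positive structural examples and that they generate all context-free languages. This generality was noted in [1] as a point in favor of his method. Theorem VI.1 shows that, apart from the empty word, grammars with 3-TS skeletons are equally general. In both methods the examples must come from a grammar of the appropriate form.

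Two questions remain. The automaton $A_k$ need not be minimal, and we do not know whether the minimal automaton of $T_k(S)$ can also be obtained in linear time independently of $k$. Also, the construction of Theorem VI.1 may enlarge a grammar exponentially, and we do not know whether polynomial size is always possible for $k=3$.

## VIII. REFERENCES

[1] P. García. "Learning k-Testable tree sets from positive data". Technical Report DSIC-II/46/93, Universidad Politécnica de Valencia, 1993.

[2] P. García and E. Vidal. "Inference of k-Testable Languages in the Strict Sense and application to Syntactic Pattern Recognition". *IEEE Trans. Pattern Analysis and Machine Intelligence*, 12, pp. 920-925, 1990.

[3] T. Knuutila. "Inference of k-testable tree languages". *Advances in Structural and Syntactic Pattern Recognition*, World Scientific, 1993.

[4] J.R. Rico-Juan, J. Calera-Rubio and R.C. Carrasco. "Probabilistic k-testable tree languages". *Proc. ICGI*, 2000.

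[5] R.M. Karp, R.E. Miller and A.L. Rosenberg. "Rapid identification of repeated patterns in strings, trees and arrays". *Proc. STOC*, pp. 125-136, 1972.

[6] D. Das, J. Gilbert, M. Hajiaghayi, T. Kociumaka, B. Saha and H. Saleh. "Õ(n+poly(k))-time Algorithm for Bounded Tree Edit Distance". *Proc. FOCS*, 2022. arXiv:2209.07524.

[7] J. Kärkkäinen, P. Sanders and S. Burkhardt. "Linear work suffix array construction". *Journal of the ACM*, 53, pp. 918-936, 2006.

[8] P. Ferragina, F. Luccio, G. Manzini and S. Muthukrishnan. "Structuring labeled trees for optimal succinctness, and beyond". *Proc. FOCS*, 2005.

[9] D. Kimura and H. Kashima. "Fast Computation of Subpath Kernel for Trees". *Proc. ICML*, 2012. arXiv:1206.4642.

[10] T. Shibuya. "Constructing the suffix tree of a tree with a large alphabet". *Proc. ISAAC*, 1999.

[11] P. Bille, P. Gawrychowski, I.L. Gørtz, G.M. Landau and O. Weimann. "Longest Common Extensions in Trees". arXiv:1412.1254, 2014.

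[12] D. Kirkpatrick and S. Reisch. "Upper bounds for sorting integers on random access machines". *Theoretical Computer Science*, 28, pp. 263-276, 1984.

[13] A. Andersson and S. Nilsson. "A new efficient radix sort". *Proc. FOCS*, 1994.

[14] A.V. Aho, J.E. Hopcroft and J.D. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

[15] M.A. Bender and M. Farach-Colton. "The LCA problem revisited". *Proc. LATIN*, pp. 88-94, 2000.

[16] H.N. Gabow and R.E. Tarjan. "A linear-time algorithm for a special case of disjoint set union". *Journal of Computer and System Sciences*, 30, pp. 209-221, 1985.

[17] S. Crespi Reghizzi and P. San Pietro. "Homomorphic characterization of tree languages based on comma-free encoding". *Proc. LATA*, 2021.

[18] Y. Sakakibara. "Efficient Learning of Context-Free Grammars from Positive Structural Examples". *Information and Computation*, 97, pp. 23-60, 1992.
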